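\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\simm{\textrm{Sim}}
\newcommand\head[1]{\vspace{1mm}\noindent\textbf{#1}}
\begin{document}

\title{A One-Chord Proof of Submodularity in Seed-Diversified Influence Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Seed-diversified influence maximization scores a seed set by both its spread and its diversity. The main theorem of Zhang (2019) says that three such scores (Perfect Substitutes, Perfect Complements and Cobb-Douglas) are non-negative and submodular. Its proof needs a different argument for each score. In this paper, we handle all three with one inequality. From the structural perspective, each score is described by a concave function of one variable, and replacing that function by a chord reduces the claim to the submodularity of a weighted sum. From the algorithmic perspective, we correct two statements in the original paper. Non-negativity holds on all feasible seed sets but can fail on larger sets, and the $(1/e-\epsilon)$ ratio deduced from it for \textsc{Random-Greedy} is false in general. For disjoint communities, we recover the ratio $1/e$ with the ordinary greedy algorithm.
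\end{abstract}

\section{Introduction}
An advertiser on a social network wants a few users whose posts will travel far. Choosing them is the Influence Maximization (IM) problem of Kempe et al.~\cite{kempe}. Zhang~\cite{zhang} also asks that these users differ from one another, and defines \textit{Seed-Diversified IM} (SDIM) by combining spread and diversity through one of three economic utilities. The main technical result of that paper, its Theorem~7, is that all three objectives are submodular.

\head{The Original Proof.} Perfect Substitutes is a weighted sum, so its submodularity is immediate. Perfect Complements takes four cases. Cobb-Douglas takes an expansion of the marginal gain of a product, a composition theorem from \cite{lin}, and two more cases based on the mean value theorem.

\head{The Chord Proof.} We show that the immediate case implies the others. Each utility equals diversity times a concave function of the ratio of spread to diversity. This ratio grows with the seed set, so its values at $S$ and $T$ lie between its values at $S\cap T$ and $S\cup T$. On that interval, replace the concave function by its chord. The utility becomes a weighted sum, keeps its values at $S\cap T$ and $S\cup T$, and can only drop at $S$ and $T$. The submodular inequality for the weighted sum therefore gives the one for the utility. The full proof is in Appendices A and B and cites no other result.

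\vspace{1mm}
We also examine the algorithmic consequence drawn in \cite{zhang}. The non-negativity argument there is valid only for sets of at most $k$ nodes, where $k$ is the budget, whereas the guarantee for \textsc{Random-Greedy} assumes non-negativity on all sets. We do not prove the resulting $(1/e-\epsilon)$ claim, because it is false. We give a counterexample, and then a valid guarantee for bounded similarities.

\section{Related Work}
\head{Operations Preserving Submodularity.} Lov\'asz~\cite{lovasz} observes that the minimum of two submodular functions is submodular when their difference is monotone. Topkis~\cite{topkis78,topkis98} gives rules for products and for concave transformations; see also \cite{lin} and \cite[Prop.~B.6]{bach}. These are the closest earlier results. Zhang's theorem can be assembled from the three rules, which is in effect the route of \cite{zhang}. It can also be derived from the multivariate composition rule in \cite[Sec.~2.6]{topkis98}, after checking that each utility has increasing differences and is concave in each argument. Related rules, for inner functions that all move in the same direction, appear in \cite{bilmes,bian}.

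In contrast, our proof uses one rule about a function of one variable, and it compares no marginal gains or cross differences. The expression $y\,\varphi(x/y)$ that we use is the standard perspective of $\varphi$ \cite{boyd}, and our monotone-ratio hypothesis is a multiplicative analogue of Lov\'asz's condition. We know of no earlier source for Lemma~1 or its proof, although an argument this elementary may be folklore.

\head{Non-monotonic Maximization.} \textsc{Random-Greedy} is due to Buchbinder et al.~\cite{buchbinder}, who analyze it for non-negative submodular functions. Chen and Kuhnle~\cite{chen} allow negative values and obtain ratios that depend on curvature. The connection between pairwise diversity and Densest $k$-Subgraph is well known; see \cite[App.~A]{abboud}. Unlike hardness results based on that connection, our counterexample concerns one algorithm and needs no complexity assumption.

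\section{Problem Formulation}
Let $V$ be the finite set of nodes and let $2\le k\le |V|$. The words \textit{increasing} and \textit{decreasing} are used in the weak sense. A set function $g$ is \textit{submodular} if, for all $S$ and $T$,
\begin{equation}\label{eq:sub}
g(S)+g(T)\ \ge\ g(S\cup T)+g(S\cap T).
\end{equation}
This property is preserved by adding constants and by taking non-negative linear combinations.

\head{Influence Spread.} We let $\sigma:2^V\to[0,\infty)$ be any increasing submodular function. The standard example is the expected number of active nodes in the Independent Cascade (IC) or Linear Threshold (LT) model \cite{kempe}.

\head{Seed Diversity.} For any $\simm:V\times V\to[0,1]$, put
\[
\tilde d(S)=1-\frac{1}{k(k-1)}\sum_{u,v\in S,\ u\ne v}\simm(u,v),
\]
where the sum is over ordered pairs. When $|S|=k$, this is the average dissimilarity of the seeds.

\head{Utilities.} Fix $\beta>0$ and $a,b>0$ with $a+b=1$. Perfect Substitutes, Perfect Complements and Cobb-Douglas are
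\begin{gather*}
G_S(x,y)=x+y,\qquad G_C(x,y)=\min\{x,y\},\\
G_D(x,y)=x^ay^b.
\end{gather*}
Substituting $(x,y)=(\sigma(S),\beta\tilde d(S))$ gives the objectives $\tilde g_S$, $\tilde g_C$ and $\tilde g_D$. (In \cite{zhang}, the constant factor $\beta^b$ is dropped from $\tilde g_D$.)

\head{Definition 1 (SDIM \cite{zhang}).} \textit{Maximize one of $\tilde g_S$, $\tilde g_C$, $\tilde g_D$ over the sets of exactly $k$ nodes.}

\head{The Domain.} Let $\mathcal D=\{S\subseteq V:\tilde d(S)\ge0\}$. This family is closed under taking subsets. It contains every set of at most $k$ nodes, because such a set has at most $k(k-1)$ ordered pairs. A function is \textit{submodular on $\mathcal D$} if \eqref{eq:sub} holds whenever $S\cup T\in\mathcal D$.

The theorem in \cite{zhang} names no domain, but it needs one. For three isolated nodes with $k=2$, $\beta=3$ and $\simm\equiv1$, we get $\tilde d(V)=-2$ and $\tilde g_S(V)=-3$. At every set outside $\mathcal D$, the value of $\tilde g_C$ is negative and $\tilde g_D$ is undefined. Thus $\mathcal D$ is the largest family on which the whole statement can hold.

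\section{Algorithms}
We first establish submodularity and then ask what it implies for approximation. Table~\ref{tab} collects the answers.

\begin{table}[t]
\centering
\caption{Results for SDIM.}
\label{tab}
\footnotesize
\begin{tabular}{c|c|c|c}
\hline
Utility & Submodular & \textsc{Random-Greedy}, & \textsc{Greedy},\\
 & on & worst-case ratio & $\simm\le1-\frac1e$\\ \hline
Substitutes & $2^V$ & tends to $0$ & $1/e$\\
Complements & $2^V$ & $0$ & $1/e$\\
Cobb-Douglas & $\mathcal D$ & $0$ & $1/e$\\ \hline
\end{tabular}
\end{table}

\subsection{Submodularity of the Utilities}
\head{Lemma 1.} \textit{Let $f$ and $h$ be positive submodular functions on the subsets of a finite set, with $f/h$ increasing. If $\varphi:[0,\infty)\to[0,\infty)$ is increasing and concave, then $h\cdot\varphi(f/h)$ is submodular.}

\vspace{1mm}
For $x,y>0$, the three utilities equal $y\,\varphi(x/y)$ with, respectively,
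\begin{equation}\label{eq:phi}
\varphi(t)=t+1,\qquad \min\{t,1\},\qquad t^a.
\end{equation}
Each of these is non-negative, increasing and concave. This yields Zhang's theorem, with its domain made explicit.

\head{Theorem 1 (cf.\ \cite[Theorem 7]{zhang}).} \textit{For every non-negative increasing submodular $\sigma$ and every $\simm$ with values in $[0,1]$, the functions $\tilde g_S$, $\tilde g_C$ and $\tilde g_D$ are non-negative and submodular on $\mathcal D$. Moreover, $\tilde g_S$ and $\tilde g_C$ are submodular on all of $2^V$.}

\vspace{1mm}
So each objective is submodular wherever it is defined. The appendix of \cite{zhang} also allows arbitrary exponents $a,b\in[0,1]$. Remark~1, after our proof, covers that extension.

\subsection{Approximation Guarantees}
\head{General Similarities.} \textsc{Random-Greedy} starts from the empty set and runs for $k$ rounds. In each round it lists $k$ unchosen nodes of largest marginal gain and adds one of them uniformly at random. The theorem of Buchbinder et al.~\cite{buchbinder}, as quoted in \cite[Theorem~8]{zhang}, says that for a non-negative submodular function on $2^V$, the expected value of the output is at least $\frac1e(1-\frac{k}{e|V|})$ times the best value of a $k$-set.

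If $\tilde d(V)\ge0$, then $\mathcal D=2^V$, and Theorem~1 gives this guarantee for all three objectives. Without an extra hypothesis the guarantee fails, even for $k=o(|V|)$.

\head{Theorem 2.} \textit{Let $k\ge2$, $n\ge5k$ and $\beta\ge k^2$. Under the IC or LT model, there is an instance with $n$ nodes on which every run of {\sc Random-Greedy} has approximation ratio $0$ for $\tilde g_C$ and $\tilde g_D$, and at most $2k/(k+\beta)$ for $\tilde g_S$.}

\vspace{1mm}
The choices of $\beta$ in \cite{zhang} are $|V|$ and $0.05|V|$. With either one, the last ratio tends to $0$ as $|V|$ grows and $k$ stays fixed.

Another algorithm would face a known barrier. Take a network without edges, set $\beta=k$, and let $1-\simm$ be the adjacency matrix of a graph $H$. On $k$-sets, $\tilde g_C$ is then $k$ times the edge density induced in $H$. A constant ratio for SDIM would thus give one for Densest $k$-Subgraph, for which Manurangsi~\cite{manurangsi} proves conditional hardness.

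\head{Bounded Similarities.} If no two nodes are too similar, it is enough to maximize the spread.

\head{Theorem 3.} \textit{Let $\alpha,\lambda\in(0,1]$, and suppose $\simm(u,v)\le1-\lambda$ for all $u\ne v$. A $k$-set that is an $\alpha$-approximation for $\sigma$ is a $\min\{\alpha,\lambda\}$-approximation for each of $\tilde g_S$, $\tilde g_C$ and $\tilde g_D$.}

\vspace{1mm}
For a non-negative increasing submodular $\sigma$, the \textsc{Greedy} algorithm, which adds a node of largest marginal spread $k$ times, achieves $\alpha=1-1/e$ \cite{nemhauser}. With simulated IC or LT spreads it achieves $1-1/e-\epsilon$ with high probability \cite{kempe}.

The community similarity of \cite{zhang} is $1-\exp(-F_u^TF_v)$, where $F_u$ is the membership vector of $u$. For disjoint communities $F_u^TF_v\le1$, so we may take $\lambda=1/e$. In this setting \textsc{Greedy} is a $1/e$-approximation for all three objectives at once.

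\head{Time Complexity.} This algorithm makes $O(k|V|)$ evaluations of $\sigma$ and never evaluates $\simm$.

\section{Conclusion}
We have derived the submodularity of all three SDIM objectives from a single chord inequality. We have also shown that the $(1/e-\epsilon)$ guarantee claimed for \textsc{Random-Greedy} fails for general similarities, and that the ratio $1/e$ is attainable for disjoint communities. Two questions remain. First, can submodularity on $\mathcal D$ improve the ratio in Theorem~3? Second, which guarantees hold for overlapping communities and node embeddings, where similarities can be close to $1$?

\appendix

\subsection{Proof of Lemma 1}
\begin{proof}
Write $r=f/h$ and $g=h\cdot\varphi(r)$, and fix $S,T$. Let $t\mapsto pt+q$ be the line that agrees with $\varphi$ at $r(S\cap T)$ and $r(S\cup T)$, taken horizontal if these two numbers coincide.

Since $\varphi$ is increasing, $p\ge0$. Also $q\ge\varphi(0)\ge0$, because a concave function lies below the extension of its chord (in the horizontal case, because $\varphi$ is increasing). Hence
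\[
\ell=h\cdot(pr+q)=pf+qh
\]
is submodular. Both $r(S)$ and $r(T)$ lie between $r(S\cap T)$ and $r(S\cup T)$, where $\varphi$ lies above its chord. Therefore
\begin{equation}\label{eq:chain}
\begin{split}
g(S)+g(T)&\ge\ell(S)+\ell(T)\\
&\ge\ell(S\cup T)+\ell(S\cap T)\\
&=g(S\cup T)+g(S\cap T).
\end{split}
\end{equation}
\end{proof}

\subsection{Proof of Theorem 1}
\begin{proof}
Non-negativity on $\mathcal D$ is clear, and $\tilde d$ is decreasing because $\simm\ge0$. A pair of nodes inside $S$ or inside $T$ lies in $S\cup T$, and a pair inside both also lies in $S\cap T$. So $\tilde d$ satisfies \eqref{eq:sub}.

Fix $S,T$ and take any $c>0$ with $\beta\tilde d(S\cup T)+c>0$. On the subsets of $S\cup T$, the functions $f=\sigma+c$ and $h=\beta\tilde d+c$ are positive and submodular. Their ratio is increasing, since $f$ increases and $h$ decreases. By Lemma~1 and \eqref{eq:phi}, the function $G(\sigma+c,\beta\tilde d+c)$ satisfies \eqref{eq:sub} for each $G\in\{G_S,G_C,G_D\}$.

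If $S\cup T\in\mathcal D$, let $c\to0$. For $G_S$ and $G_C$ the shift only adds a constant, so \eqref{eq:sub} holds for all $S,T$.
\end{proof}

\head{Remark 1 (Other Exponents).} Let $a,b\in[0,1]$ be arbitrary, with the convention $t^0=1$. Apply Lemma~1 on the subsets of any member of $\mathcal D$, with $(f,h,\varphi)=(\sigma+c,1,t^a)$ and $(1,\tilde d+c,t^{1-b})$, and let $c\to0$. This shows that $A=\sigma^a$ and $B=\tilde d^{\,b}$ are submodular on $\mathcal D$.

Given $S\cup T\in\mathcal D$, put $A_0=A(S\cap T)$ and $B_0=B(S\cup T)$. Then $\ell=B_0A+A_0B-A_0B_0$ is submodular on $\mathcal D$, and
\[
AB-\ell=(A-A_0)(B-B_0)
\]
is non-negative at $S$ and $T$ and zero at $S\cap T$ and $S\cup T$. So \eqref{eq:chain} holds for $g=AB=\sigma^a\tilde d^{\,b}$.

\head{Remark 2.} Lemma~1 fails without its hypothesis on $f/h$. On the ground set $\{u,v\}$, take $f(S)=1+|S\cap\{u\}|$ and $h(S)=1+|S\cap\{v\}|$. Their minimum is $2$ on $\{u,v\}$ and $1$ elsewhere, so it is not submodular.

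\subsection{Proof of Theorem 2}
\begin{proof}
Take $2k$ node-disjoint directed edges, each with probability (or weight) $1$, and call their tails \textit{decoys}. The other $n-4k\ge k$ nodes are isolated. Let $O$ consist of $k$ of them. Set $\simm(u,v)=0$ for distinct $u,v\in O$, and $\simm(u,v)=1$ otherwise. Then $\sigma(O)=k$ and $\tilde d(O)=1$, so $\tilde g_S(O)=k+\beta$, while $\tilde g_C(O)$ and $\tilde g_D(O)$ are positive.

Consider a round $i\le k-1$ in which all earlier choices were decoys. Whichever node is added, the new set $X$ has the same value of
\[
\beta\tilde d(X)=\beta\Big(1-\frac{i(i-1)}{k(k-1)}\Big)\ge\frac{2\beta}{k}\ge2k>2i.
\]
Its spread is $2i$ if the new node is a decoy and at most $2i-1$ otherwise. Hence all three objectives strictly prefer decoys. At least $k$ decoys remain, so the algorithm adds a decoy.

By induction, the first $k-1$ choices are decoys. The output $S$ thus has at most one node in $O$, which gives $\tilde d(S)=0$. Consequently $\tilde g_C(S)=\tilde g_D(S)=0$ and $\tilde g_S(S)=\sigma(S)\le2k$.
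\end{proof}

\subsection{Proof of Theorem 3}
\begin{proof}
Let $S$ be the given set, let $O$ be any $k$-set, and put $\mu=\min\{\alpha,\lambda\}$. Then $\sigma(S)\ge\mu\sigma(O)$ and $\tilde d(S)\ge\lambda\ge\mu\tilde d(O)$. Each utility $G$ is increasing in both arguments and satisfies $G(\mu x,\mu y)=\mu G(x,y)$. Hence
\[
G\big(\sigma(S),\beta\tilde d(S)\big)\ge\mu\,G\big(\sigma(O),\beta\tilde d(O)\big).\qedhere
\]
\end{proof}

\end{document}
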